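# Lyapunov-based Safe Dynamic Programming is Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy iteration (SPI) and safe value iteration (SVI) optimize a constrained Markov decision problem (CMDP) without leaving its feasible set. They do so by *bootstrapping*: at every iteration, a new Lyapunov function is built from the current policy and its unused budget. We ask whether one can predict where this process ends, or how long it takes. For the constant auxiliary cost, the choice used in the RL versions of these algorithms, we show that neither is possible. Started from the safest policy, each algorithm simulates an arbitrary two-counter machine on an acyclic CMDP with one constraint, rational data, and a fixed horizon. If the machine halts, the algorithm reaches an optimal policy, whose cost is at most $0.01$. Otherwise every iterate has cost at least $0.99$, where all costs lie in $[0,1]$. Consequently, even with fixed state and action spaces, it is undecidable whether the algorithm finds an optimal policy, and the number of iterations in its successful runs has no computable bound. On the same instances, ordinary dynamic programming finds a safe optimal policy in a constant number of iterations.

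## 1 Introduction

In safe reinforcement learning (RL), an agent must respect a constraint while its policy is still being improved [1]. The usual model is the constrained Markov decision problem (CMDP), which bounds an expected cumulative constraint cost. A known finite CMDP can be solved by linear programming (LP) [2]. Methods in the style of dynamic programming (DP) remain attractive because their updates are local and extend to function approximation.

Chow et al. [7] obtained two such methods, safe policy iteration (SPI) and safe value iteration (SVI). Both convert the unused budget of the current policy into an *auxiliary cost*, build a Lyapunov function from it, and take a greedy step among the policies that this function certifies. Every iterate is feasible, and SPI improves monotonically. The approach was extended to continuous control in [8], and other local constraints that preserve feasibility were studied in [6, 16]. The authors of [7] observe that their algorithms carry no optimality guarantee but often end near an optimum. They estimate the number of iterations using bounds for unconstrained DP, which are polynomial in the horizon and the size of the model. This suggests a question that appears not to have been asked: given the model, can one tell whether bootstrapping will find an optimal policy, and how long one should wait for it?

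For unconstrained DP, the corresponding prediction problems are hard but decidable. Policy iteration can take exponentially many steps [10], and predicting its outcome under Dantzig's rule is PSPACE-complete [11]. Predicting the action chosen by value iteration at a given step is EXPTIME-complete [4]. Exact reachability of a given vector under a Bellman operator is decidable in several general cases [17]. Undecidability is known for partially observed models [14], where the planning problem itself is unsolvable. It is also known for general piecewise affine systems [5, 13] and for replicator dynamics in games [3]. These constructions do not apply to SPI and SVI, whose update rule is prescribed and whose underlying problem is an LP.

We make three contributions. First, we show that every run either exhausts the safety budget or reaches an unconstrained optimum in finitely many iterations. Second, we prove that deciding between these outcomes is as hard as the halting problem, because both algorithms can execute one step of a counter machine every two iterations. The horizon is fixed, the initial policy is the safest one (as in the planning experiments of [7]), and ties may be broken arbitrarily. Third, we deduce that the best cost reached cannot be approximated, and that no computable function of the instance bounds the length of successful runs. In particular, the iteration bounds of unconstrained DP do not carry over. To our knowledge, this is the first undecidability result for the outcome of a policy or value iteration method on a finite, fully observed model. All results concern exact arithmetic and the constant auxiliary cost, which is used in both RL algorithms of [7] and, in discounted form, in [8].

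## 2 Preliminaries

We follow the notation of [7]. A CMDP is a tuple $(\mathcal X,\mathcal A,c,d,P,x_0,d_0)$ with finite state and action spaces, objective cost $c(x,a)\ge0$, constraint cost $d(x)\ge 0$, initial state $x_0$, and threshold $d_0$. Action sets may depend on the state; duplicating actions makes them uniform. Our CMDPs are *layered*: the transient states form $\overline{\mathrm T}$ layers, $x_0$ is in the first, each transition leads to the next layer, and the last layer leads to the terminal state.

For a stationary randomized policy $\pi$, let $\mathcal C_\pi(x)$ and $\mathcal D_\pi(x)$ be the expected total objective and constraint costs from $x$. Let $T_{\pi,h}$ be the Bellman operator of $\pi$ with cost $h$.

> **Problem $\mathcal{OPT}$:** Minimize $\mathcal C_\pi(x_0)$ subject to $\mathcal D_\pi(x_0)\le d_0$.

A policy is *safest* if it minimizes $\mathcal D_\pi(x)$ at every state. Given a feasible policy $\pi_k$, the constant auxiliary cost and its Lyapunov function are

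$$
\epsilon_k=\frac{d_0-\mathcal D_{\pi_k}(x_0)}{\overline{\mathrm T}},\qquad L_k(x)=\mathcal D_{\pi_k}(x)+\epsilon_k\,\ell(x),
\tag{1}
$$

where $\ell(x)$ is the number of steps remaining at $x$. The two constant rules of [7], which divide by the expected stopping time or by its upper bound, coincide here.

Both algorithms maintain a value estimate $V_k$. Put

$$
Q^c_k(x,a)=c(x,a)+\sum_{x'}P(x'|x,a)V_k(x'),\qquad Q^d_k(x,a)=d(x)+\sum_{x'}P(x'|x,a)\mathcal D_{\pi_k}(x').
$$

Since $\ell$ drops by one at every step, the Lyapunov condition $T_{\pi,d}[L_k](x)\le L_k(x)$ gives the following update at every state:

$$
\pi_{k+1}(\cdot|x)\in\arg\min_{\pi}\Big\{\pi^\top Q^c_k(x,\cdot)\;:\;\big(\pi-\pi_k(\cdot|x)\big)^\top Q^d_k(x,\cdot)\le\epsilon_k\Big\}.
\tag{2}
$$

SPI then sets $V_{k+1}=\mathcal C_{\pi_{k+1}}$, while SVI sets $V_{k+1}=T_{\pi_{k+1},c}[V_k]$. All iterates are feasible [7], so $\epsilon_k\ge0$. A *run* is any sequence generated in this way from a feasible $\pi_0$ and $V_0=\mathcal C_{\pi_0}$. When $\pi_0$ is the unique safest policy, this agrees with the initialization of SVI in [7], with baseline $\pi_0$ and its $Q$-function as input. Indeed, the preliminary step with zero auxiliary cost can only return $\pi_0$.

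A *two-counter machine* has a finite set $S$ of instructions and counters $n_1,n_2\in\mathbb N$. Each instruction $s$ increments one counter, decrements one counter, or changes neither. Control then passes to $\mathrm{next}(s,b)\in S\cup\{\mathrm{halt}\}$, where $b\in\{0,1\}^2$ and $b_j=1$ exactly when $n_j$ was zero before the update. On input $n$, the machine starts in configuration $(s_{\mathrm{in}},n,0)$. Without loss of generality, it never decrements a zero counter, $s_{\mathrm{in}}$ is not a value of $\mathrm{next}$, and it runs for at least ten steps. There is a fixed machine for which the set of halting inputs is undecidable [15].

## 3 The Computational Power of Bootstrapping

Without the constraint, policy and value iteration solve a layered model in $\overline{\mathrm T}$ iterations, one layer at a time. They likewise reach the best certified policy in $\overline{\mathrm T}$ iterations if the Lyapunov function is held fixed. With bootstrapping, the following part of this argument survives. Its proof is in Appendix B.1.

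**Proposition 1.** *In every run of SPI or SVI on a layered CMDP, either $\sum_k\epsilon_k<\infty$, or $\pi_k$ is optimal for the unconstrained problem, and hence for $\mathcal{OPT}$, for all large $k$.*

Our main result shows that the choice between these two outcomes can depend on an arbitrary computation.

**Theorem 1.** *Fix either SPI or SVI. From a two-counter machine and an input $n$, one can compute a layered CMDP $\mathcal M_n$ with rational data and horizon $\overline{\mathrm T}=2568$. Its state and action spaces do not depend on $n$, every trajectory has total objective cost in $[0,1]$, and the following hold.*

*(i) There is a unique safest policy, and it is feasible. The optimal value of $\mathcal{OPT}$ is at most $0.01$. Every policy that minimizes $\mathcal C_\pi$ at all states is strictly feasible.*

*(ii) If the machine halts on $n$, then in every run from the safest policy, $\pi_k$ is optimal for all large $k$.*

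*(iii) If the machine does not halt on $n$, then in every run from the safest policy, $\mathcal C_{\pi_k}(x_0)\ge0.99$ for all $k$.*

The construction is given in Section 4, and the proof is completed in Appendix B.2. By (i), ignoring the constraint solves $\mathcal M_n$ in $\overline{\mathrm T}$ iterations, so the difficulty comes entirely from the way intermediate policies are kept safe. The next two corollaries are proved in Appendix B.3.

**Corollary 1.** *For each of SPI and SVI, there are fixed finite state and action spaces such that the following hold for rational layered CMDPs on them, with total cost in $[0,1]$ and runs started from the safest policy.*

*(i) It is undecidable whether some iterate is optimal.*

*(ii) No algorithm computes $\inf_k\mathcal C_{\pi_k}(x_0)$ to within $0.48$.*

*(iii) For every computable function $F$ of the instance, there is an instance $\mathcal M$ on which the run reaches an optimal policy, although all iterates up to $F(\mathcal M)$ are suboptimal by at least $0.98$.*

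Part (iii) covers every computable stopping rule that always terminates, even one that inspects the whole model. For SPI, the input can also be moved from the model into the baseline.

**Corollary 2.** *There is a single rational layered CMDP for which it is undecidable, given a rational feasible initial policy, whether SPI reaches an optimal policy.*

## 4 Simulating Counter Machines Using Lyapunov Functions

There are two obstacles. In a layered model, values carry information only from later layers to earlier ones, so the single number $\epsilon_k$ is the only way to close a feedback loop. Moreover, by Proposition 1, an endless computation must run on a summable sequence $\epsilon_k$. We therefore let $\epsilon_k$ decay geometrically and write the current instruction into small changes of its decay rate. The counters are stored in action probabilities.

Encoding a counter by a power of $1/2$ is a standard device in hybrid systems [12], and [5] simulates machines within the stability problem for piecewise affine maps. We also use the idea of steering an unstable scalar system from quantized observations [9]. The work below consists in realizing these operations with update (2).

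Throughout, $1/\delta$ is a large integer and $w=\delta^2$. All constants in $O(\cdot)$ are absolute, and in particular independent of the machine. We temporarily allow negative costs and set $d_0=0$. Appendix B.2 restores the signs.

### 4.1 Modules

A *module* is a layered model with a single root and no threshold. Its *height* is its number of layers. Given an external sequence $(\epsilon_k)$, it evolves by (2) from its safest policy. Its *outputs* are $C_k=V_k(\text{root})$ and $D_k=\mathcal D_{\pi_k}(\text{root})$.

A *copy* of a module has all objective costs multiplied by a positive factor. Copies *agree* if they have the same policy and correspondingly scaled values. Copies that agree continue to do so as long as their problems (2) have unique solutions. The next lemma, proved in Appendix A.1, gives two ways to combine modules.

**Lemma 1.** *(i) If modules are placed in series, each policy evolves as it would in isolation, and the $D$-outputs add.*

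*(ii) Let $m<1/(2w)$ input modules have outputs $(C^i,D^i)$. For each $a$ in a finite set, prescribe*

$$
q^c(a)=\alpha_{a0}+\sum_{i=1}^m\alpha_{ai}C^i,\qquad q^d(a)=\beta_{a0}+\sum_{i=1}^m\beta_{ai}D^i,
$$

*with rational coefficients, $\beta_{ai}\ge0$ for $i\ge1$, and $\sum_{i\ge1}\beta_{ai}\le\frac12$. Choose a rational $K$ with $\alpha_{ai}+K>0$ for all $a$ and all $i\ge1$. There is a module built from copies of the inputs whose root satisfies*

$$
Q^c_k(a)=q^c_k(a)+K\sum_iC^i_k,\qquad Q^d_k(a)=q^d_k(a)+w\sum_iD^i_k
$$

*whenever the copies of each input agree. It is one layer taller than its tallest input, and has height 2 if $m=0$.*

The extra terms do not depend on $a$, so the root solves (2) with the prescribed values $q^c,q^d$. Its outputs are

$$
D_k=\pi_k^\top q^d_k+w\sum_iD^i_k,\qquad C_k=\pi_k^\top q^c_{k'}+K\sum_iC^i_{k'},
\tag{3}
$$

where $k'=k$ for SPI and $k'=\max\{k-1,0\}$ for SVI.

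Several modules have two actions, *safe* and *risky*, with gap $g=q^d(\text{risky})-q^d(\text{safe})>0$. The probability $p_k$ of the risky action starts at zero and obeys

$$
p_{k+1}=\begin{cases}\min\{1,\;p_k+\epsilon_k/g_k\}&\text{if }q^c_k(\text{risky})<q^c_k(\text{safe}),\\ 0&\text{if }q^c_k(\text{risky})>q^c_k(\text{safe}).\end{cases}
\tag{4}
$$

### 4.2 Reading the Auxiliary Cost

**Clock:** The clock has no inputs. Listing the safe action first, it has $q^d=(-1,\frac1{10})$ and $q^c=-q^d$. By (4), its outputs are $C_k=r_k$ and $D_k=-r_k$, where

$$
r_0=1,\qquad r_{k+1}=\max\{r_k-\epsilon_k,\,-\tfrac1{10}\}.
$$

From now on, $r$ in a prescription for $q^c$ denotes the clock's $C$-output, and $-r$ in a prescription for $q^d$ denotes its $D$-output. While $r_k>0$, define $e_k$ and $u_k$ by

$$
e_k=\epsilon_k/r_k=\tfrac15+\delta u_k.
$$

The *sensor* is a small collection of modules that makes $u_k$ visible in objective values. It provides two rational linear combinations $U,R$ of its $C$-outputs, and we put $y_k=U_k/R_k$. Its design depends on the algorithm.

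**Sensor for SPI:** Let $v_0=1+\delta^2(\frac59+\frac{25}{16}\delta)$. The sensor consists of the clock and two modules that take the clock as input:

| Module | $q^d$ (safe, risky) | $q^c$ (safe, risky) |
|---|---|---|
| square | $\left(-1,\ \frac1{10}\right)$ | $\left(1+r,\ -\frac{1+r}{10}\right)$ |
| integrator | $\left(-v_0,\ -v_0+\frac{11}{10}(1-\delta^2r)\right)$ | $\left(v_0,\ v_0-\frac{11}{10}\right)$ |

The square has the same action probabilities as the clock, so its $C$-output is $r(1+r)+Kr$. The integrator has $C$-output $v+Kr$, where $v_k=v_0-\frac{11}{10}p_k$. We may therefore define

$$
R=r^2,\qquad U=\frac{144}{25\,\delta}\Big(\frac59r^2-\frac{v-r}{\delta^2}\Big),\qquad \lambda=\frac{25}{16}.
$$

The integrator computes a Riemann sum with step sizes $\epsilon_k$, and $U$ reads the step sizes from its discretization error.

**Sensor for SVI:** Let $\mu=1/(\frac45+9\delta)\in(1,2)$. The sensor consists of the clock and a *delay* module with the clock as input. The delay has three actions, with $q^c=(r,2r,\mu r)$, $q^d=(0,0,-r/8)$, and $K=0$. Let $R$ be its $C$-output, and define

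$$
U=\big(\tfrac45R-r\big)/\delta,\qquad\lambda=0.
$$

The following lemma, proved in Appendix A.2, lets us treat both algorithms together.

**Lemma 2.** *Initially $R_0>0$ and $y_0=-9$. Suppose $r_k>0$, $R_k>0$, and $|y_k|\le12$.*

*(i) The $D$-outputs of the sensor modules are $O(r_k)$.*

*(ii) If also $|u_k|\le30$, then $\frac18\le e_k\le\frac14$, $r_{k+1}=(1-e_k)r_k$, $R_{k+1}>0$, and*

$$
y_{k+1}=\lambda y_k+u_k+O(\delta).
\tag{5}
$$

*(iii) If moreover $r_{k+1}\le0.06$ and $\epsilon_{k+1}\ge0.19$, then $U_j+10R_j<0$ for all $j\ge k+3$.*

*The sensor updates are unique at iteration $k$ in (ii), and at all subsequent iterations in (iii).*

### 4.3 Instructions and Counters

Assign the codes $\kappa(s_{\mathrm{in}})=5$ and $\kappa(\mathrm{halt})=-11$, and give the remaining instructions distinct rational codes in $[1,2]$. Let

$$
Y=\{0,-9\}\cup\{\kappa(s):s\in S\}\cup\{\lambda\kappa(s)-9:s\in S\}.
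$$

The last set lies in $[-9,-\frac{19}{16}]$. We attach the symbol $\mathrm{start}$ to the point $0$, the symbol $s$ to $\kappa(s)$, and the symbol $\bot$ to every negative point of $Y$. Fix a rational $\zeta\in(0,\frac15]$ such that distinct points of $Y$ are at least $5\zeta$ apart. We take $\delta$ small relative to $\zeta$.

**Tables:** Given a finite set $Z\subset\mathbb Q$ and a rational-valued $f:Z\to[\frac38,\frac12]$, a *table* takes the sensor modules as inputs. It has one action for each $\hat y\in Z$, with

$$
q^c(\hat y)=\hat y^2R-2\hat yU=R\big((\hat y-y)^2-y^2\big),\qquad q^d(\hat y)=-f(\hat y)\,r.
$$

Under the hypotheses of Lemma 2(ii), its $q^d$-values differ by at most $r_k/8\le\epsilon_k$, so the constraint in (2) is vacuous. The table then moves to the points of $Z$ nearest to $y_k$. A *symbol table* has $Z=Y$, with $f$ depending only on the symbol. It *holds* the symbol of the action it currently plays.

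**Registers:** There are six registers, indexed by $(i,\pm)$ for $i=0,1,2$. Each has a function $G^{i,\pm}$ from symbols to $[1,4]$:

- At $\bot$, its value is $1$.
- At an instruction that increments counter $j$, its value is $4$ if $i=j$ and $2$ otherwise.
- At an instruction that decrements counter $j$, its value is $2$ if $i=j$ and $4$ otherwise.
- At any other instruction, its value is $2$.
- At $\mathrm{start}$, we set $G^{i,-}=4$ and $G^{i,+}=4/(1+2^{-\nu_i})$, where $(\nu_0,\nu_1,\nu_2)=(0,n,0)$.

Let $f_0(\mathrm{start})=\frac12$, and let $f_0=\frac7{16}$ at all other symbols. For each of the eight functions $f_0$, $f_0-\frac1{64}$, and $f_0-\frac1{64}G^{i,\pm}$, form a *chain* of 128 symbol tables in series. All registers take these eight chains and the sensor modules as inputs, and use the same $K$.

Register $(i,\pm)$ has actions $(\mathrm{idle},A,B)$, with $q^c=(0,-U,U)$. Its $q^d$-values are one half of the $D$-outputs of the chains for $f_0$, $f_0-\frac1{64}$, and $f_0-\frac1{64}G^{i,\pm}$, respectively. When the tables hold a symbol $\sigma$, the $w$-terms in (3) cancel in differences, and we have exactly

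$$
q^d(A)-q^d(\mathrm{idle})=r,\qquad q^d(B)-q^d(\mathrm{idle})=G^{i,\pm}(\sigma)\,r.
\tag{6}
$$

Let $p^{i,\pm}$ be the probability of not idling, and let $\Delta^i=p^{i,+}-p^{i,-}$. Counter $j$ will be stored as $\Delta^j/\Delta^0=2^{-n_j}$. Taking differences removes the contribution of $\epsilon_k$, so the counters remain exact even though the sensor is approximate. To read them, put $H^i=C^{i,+}-C^{i,-}$ for SPI and $H^i=C^{i,-}-C^{i,+}$ for SVI.

**Tester:** For each $b\in\{0,1\}^2$, take a symbol table with $f=\frac25+2\overline{\mathrm T}\delta\,\psi_b$ and $D$-output $D^b$, where

$$
\psi_b(s)=\kappa(\mathrm{next}(s,b)),\qquad\psi_b(\bot)=0,\qquad\psi_b(\mathrm{start})=\begin{cases}4&b=(0,0),\\3&\text{otherwise.}\end{cases}
$$

The tester takes these four tables and the six registers as inputs. Its actions are the four vectors $b$, with

$$
q^c(b)=\sum_{j=1}^2b_j\big(\tfrac34H^0-H^j\big),\qquad q^d(b)=\tfrac12D^b.
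$$

It determines which counters are zero and writes the code of the next instruction into the auxiliary cost.

**Controller:** For SPI we have $\lambda>1$, so errors in (5) would grow if left alone. They are cancelled by a table with $Z=\delta\mathbb Z\cap[-10,6]$ and $f=\frac25+\overline{\mathrm T}\delta\,\phi$, where

$$
\phi(\hat y)=\begin{cases}-9&\hat y<0,\\9\lambda+1&\hat y=0,\\9\lambda-\lambda^2\hat y&\hat y>0.\end{cases}
$$

We use the same definition for SVI. Since $|\phi|\le16$ and $|\psi_b|\le11$, all table entries lie in $[\frac38,\frac12]$ for small $\delta$.

### 4.4 The Complete CMDP

A *reserve* takes the sensor modules as inputs and has two actions, with $q^d=(-1,0)$ and $q^c=(0,-(U+10R))$. It absorbs budget while $y>-10$, and returns all of it when the halting code appears. The *prize* has no inputs, and has $q^d=(-1,199)$ and $q^c=(\Lambda,0)$ for a large $\Lambda>0$.

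The CMDP $\mathcal M_n$ consists of 512 reserves, the controller, the tester, and the prize, placed in series. Tables and reserves have height 4, chains 512, registers 513, and the tester 514. The horizon is therefore

$$
\overline{\mathrm T}=512\cdot4+4+514+2=2568.
$$

The sequence $\epsilon_k$ is now generated by (1). We say that iteration $k$ *encodes* the configuration $(s,n_1,n_2)$, possibly with $s=\mathrm{halt}$, if all copies of each module agree and:

- **(E1)** $r_k>0$, $R_k>0$, and $|y_k-\kappa(s)|\le\zeta$.
- **(E2)** All symbol tables hold $\bot$, and the controller plays only negative points.
- **(E3)** Each register plays $B$ with probability at most $\frac12$ and otherwise idles. Moreover, $\Delta^0>0$, $\Delta^j=2^{-n_j}\Delta^0$ for $j=1,2$, and $(H^0,H^1,H^2)$ is a positive multiple of $(\Delta^0,\Delta^1,\Delta^2)$.
- **(E4)** The risky action has probability $1-r_k$ in each reserve and $(1-r_k)/200$ in the prize.

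**Lemma 3.** *Let $\delta$ be sufficiently small. The safest policy of $\mathcal M_n$ is unique and feasible, and in every run from it, iteration 1 encodes $(s_{\mathrm{in}},n,0)$ with $r_1\le\frac78$. Whenever iteration $k$ encodes a non-halting configuration, iteration $k+2$ encodes its successor, and $r_{k+2}\le(\frac78)^2r_k$.*

The proof is in Appendix A.3. If the machine runs forever, (E4) keeps the prize almost entirely on its expensive action. If it halts, the reserves return enough budget for the algorithm to finish.

## 5 Conclusion

We showed that rebuilding the Lyapunov function at every iteration turns finite-horizon DP into a universal computer. The feasibility guarantees of SPI and SVI are unaffected. However, no computable test identifies exactly the instances on which they succeed, and no computable bound describes how long success takes.

These are worst-case results that rely on exact arithmetic and exact relations among the costs. They leave open the behavior of the algorithms under random perturbations, regularization, or function approximation. They also do not cover the state-dependent auxiliary cost given by the unrestricted LP in [7]. That LP is unbounded whenever the current policy leaves a state unvisited, as happens here. It would be interesting to settle this variant on models where it is well defined, and to find the smallest horizon at which undecidability begins.

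## A Proofs for the Construction in Section 4

### A.1 Proof of Lemma 1

(i) Suppose module $M$ is followed by module $M'$. At every state of $M$, the constraint value increases by the $D$-output of $M'$. The estimate $V_k$ increases by a term that depends only on $k$ and the layer. For SPI, this term is the $C$-output of $M'$. For SVI, the claim holds at $k=0$ and is preserved by a Bellman update, since all successors of a state lie in the same layer. These terms do not depend on the action, so they do not affect (2). The states of $M'$ are not affected by $M$.

(ii) Give the root zero constraint cost, and give action $a$ objective cost $\alpha_{a0}$. With probability $P_{ai}=\beta_{ai}+w$, this action leads to a fresh copy of input $i$, whose objective costs are multiplied by $(\alpha_{ai}+K)/P_{ai}>0$. With the remaining probability $P_{a0}\ge\frac12-mw>0$, it leads to a single-action state with constraint cost $\beta_{a0}/P_{a0}$ and zero objective cost. Append zero-cost, single-action states to the shorter branches so that all have equal height. Taking expectations over the first transition gives both formulas. $\square$

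### A.2 Proof of Lemma 2

In part (ii), $e_k=\frac15+O(\delta)$ lies in $[\frac18,\frac14]$, so $r_{k+1}=(1-e_k)r_k>0$. In part (iii), the clock reaches $-\frac1{10}$ at iteration $k+2$ and stays there.

*SPI.* Since $-\frac1{10}\le r\le1$, all three modules always have a positive gap and strictly prefer the risky action. Their updates are unique and given by (4). Put $z=(v-r)/(\delta^2r^2)$, so that

$$
z=\tfrac59-\tfrac{25}{144}\,\delta y.
$$

The choice of $v_0$ gives $y_0=-9$. If $|y_k|\le12$, then $v_k=r_k+O(\delta^2r_k^2)$. The three $D$-outputs are $-r$, $-(1+w)r$, and $-v-\frac{11}{10}p\,\delta^2r-wr$. This proves (i).

Unless its risky probability reaches one, the integrator satisfies $v_{k+1}=v_k-\epsilon_k/(1-\delta^2r_k)$. In (ii), this quantity is $r_{k+1}+O(\delta^2)>v_0-\frac{11}{10}$, so the probability stays below one. Subtracting the clock update and dividing by $\delta^2r_{k+1}^2$ gives

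$$
z_{k+1}=\frac{z_k-e_k/(1-\delta^2r_k)}{(1-e_k)^2}.
$$

At $(z,e)=(\frac59,\frac15)$, the function $(z-e)/(1-e)^2$ has value $\frac59$ and partial derivatives $\frac{25}{16}$ and $-\frac{25}{144}$. Hence

$$
z_{k+1}-\tfrac59=\tfrac{25}{16}\big(z_k-\tfrac59\big)-\tfrac{25}{144}\,\delta u_k+O(\delta^2),
$$

which is (5).

In (iii), the distance from $v_{k+1}$ to its minimum $v_0-\frac{11}{10}$ is $r_{k+1}+\frac1{10}+O(\delta^2)<0.19$. All three modules therefore play the risky action with probability one from iteration $k+2$ onward. Then $R=\frac1{100}$ and $v-r=v_0-1$, so $z=100z_0>55$ and $y<-10$.

*SVI.* Initially the delay plays its third action, so $R_0=\mu$ and $y_0=(\frac45-1/\mu)/\delta=-9$. Part (i) follows from (3). In (ii), the first action is the unique cheapest one, and it is allowed because $\epsilon_k\ge r_k/8$. Thus $R_{k+1}=r_k$ and

$$
y_{k+1}=\big(\tfrac45-(1-e_k)\big)/\delta=u_k.
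$$

In (iii), the delay keeps its first action at update $k+1$. From update $k+2$ onward we have $r=-\frac1{10}$, so the second action is the unique cheapest one. It is allowed because it has the same $q^d$-value as the first. For $j\ge k+3$, this gives $R_j=-\frac15$ and $U_j=-\frac{3}{50\delta}$, both negative. $\square$

### A.3 Proof of Lemma 3

**The safest policy.** Proceed by backward induction. Copies have identical constraint costs, so the safest action at each root is determined by $q^d$, evaluated at $r=1$. It is unique in every module:

- It is the safe action in each two-action module, and the third action in the delay.
- It is the point $0$ in every table, since each function $f$ has a strict maximum there. For the chain functions, the value at $\mathrm{start}$ exceeds all others by at least $\frac1{64}$.
- It is $\mathrm{idle}$ in each register, by (6).
- It is $b=(0,0)$ in the tester.

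All remaining states have one action.

**The auxiliary cost.** Consider an iteration at which copies agree, (E4) holds, $r_k>0$, $R_k>0$, and $|y_k|\le12$. By Lemma 2(i) and (3), all sensor modules, tables, chains, and registers have $D$-output $O(r_k)$. Let $\bar\phi_k$ be the mean of $\phi$ under the controller's policy. Let $\bar\psi_k$ be the mean of $\psi_b$ under the policies of the tester and its tables.

Up to errors $O(wr_k)$, each reserve and the prize have $D$-output $-r_k$. The controller has output $-(\frac25+\overline{\mathrm T}\delta\bar\phi_k)r_k$, and the tester has output $-(\frac15+\overline{\mathrm T}\delta\bar\psi_k)r_k$. Since $512+1+\frac25+\frac15=\overline{\mathrm T}/5$ and $w=\delta^2$, equation (1) gives

$$
u_k=\bar\phi_k+\bar\psi_k+O(\delta).
\tag{7}
$$

In particular, $|u_k|\le30$, the policy is feasible, and Lemma 2(ii) applies. This has four consequences for update $k$.

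1. Every table moves to its points nearest to $y_k$.
2. The tester's $q^d$-values differ by at most $r_k/16$, so it minimizes $q^c$ without restriction.
3. If $y_k>-10$, then (4) preserves (E4).
4. Suppose the tables hold $\sigma$, and a register has probabilities $(p_A,p_B)$ and $G=G^{i,\pm}(\sigma)$. By (6), it minimizes $U_k(p'_B-p'_A)$ subject to $p'_A+Gp'_B\le p_A+Gp_B+e_k$. Provided the following values are at most one, its unique solution is

$$
(p'_A,p'_B)=\begin{cases}\big(p_A+Gp_B+e_k,\ 0\big)&y_k>0,\\[2pt]\big(0,\ (p_A+Gp_B+e_k)/G\big)&y_k<0.\end{cases}
\tag{8}
$$

In each update below, $y_k$ is nonzero and within $2\zeta$ of a point of $Y$. Thus the sensor, symbol tables, and registers have unique updates, and their copies continue to agree. Ties can occur only at the roots of the controller and the tester, neither of which is copied.

**The first update.** At $k=0$, condition (E4) holds and $y_0=-9$. By (7), $\pi_0$ is feasible and $u_0=9\lambda+5+O(\delta)$. Hence $r_1\le\frac78$ and $y_1=5+O(\delta)$, which gives (E1). All tables move to $-9$, giving (E2), and (E4) is preserved. By (8), each register moves probability $e_0/G^{i,\pm}(\mathrm{start})\le\frac12$ to $B$. Therefore $\Delta^i=e_02^{-\nu_i}/4$, as required in (E3).

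To check the last clause of (E3), recall that all registers have the same inputs and the same $K$. Whenever they play only $\mathrm{idle}$ and $B$ at an iteration $j\ge1$, equation (3) gives

$$
H^i_j=U_j\,\Delta^i_j\quad\text{for SPI},\qquad H^i_j=-U_{j-1}\,\Delta^i_j\quad\text{for SVI}.
\tag{9}
$$

Both factors are positive when $U_{j-1}<0<U_j$, as is the case at $j=1$. At a halting configuration no further test is made, and we omit this last clause from (E3).

**One instruction.** Suppose iteration $k$ encodes $(s,n_1,n_2)$ with $s\in S$. Let $b$ record which counters are zero, and let $s'=\mathrm{next}(s,b)$.

By (E2) and (7), $u_k=-9+O(\delta)$. Thus

$$
y_{k+1}=\lambda y_k-9+O(\delta).
\tag{10}
$$

For small $\delta$, this is within $2\zeta$ of $\lambda\kappa(s)-9$, and so lies in $(-10,-\frac12)$. During update $k$, the symbol tables move to $s$, and the controller moves to positive points within $\delta$ of $y_k$. By (E3), $\frac34H^0-H^j$ is negative if $n_j=0$ and positive otherwise, so the tester chooses exactly $b$. Since $G(\bot)=1$, equation (8) moves each register to $A$ with probability $p+e_k\le\frac34$, where $p$ was its probability on $B$.

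At iteration $k+1$, equation (7) therefore reads

$$
u_{k+1}=9\lambda-\lambda^2y_k+\kappa(s')+O(\delta).
$$

Combining this with (5) and (10) gives

$$
y_{k+2}=\lambda(\lambda y_k-9)+9\lambda-\lambda^2y_k+\kappa(s')+O(\delta)=\kappa(s')+O(\delta).
$$

The previous error $y_k-\kappa(s)$ has cancelled, and the remaining constant is absolute. A single choice of $\delta$, computable from $\zeta$, thus gives (E1) at every step.

During update $k+1$, the symbol tables return to $\bot$ and the controller returns to negative points, giving (E2). Both updates preserve (E4), and each multiplies $r$ by at most $\frac78$. The tables hold $s$ at iteration $k+1$, so (8) moves each register to $B$ with probability

$$
\frac{p+e_k+e_{k+1}}{G^{i,\pm}(s)}\le\frac12.
$$

Since $G^{i,+}(s)=G^{i,-}(s)$, the difference $\Delta^i$ is divided by exactly this number. By the choice of $G$, the ratio $\Delta^j/\Delta^0$ is halved if counter $j$ is incremented, doubled if it is decremented, and otherwise unchanged. Finally, if $s'\ne\mathrm{halt}$, then $U_{k+1}<0<U_{k+2}$, and (9) gives the last clause of (E3). $\square$

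## B Proofs of the Main Results in Section 3

### B.1 Proof of Proposition 1

Suppose $\sum_k\epsilon_k=\infty$, and let $V^*,Q^*$ be the unconstrained optimal values. We show by backward induction over layers that, for all large $k$, $V_k=V^*$ and $\pi_k$ uses only optimal actions.

Assume this holds in all layers after that of $x$. For large $k$, the objective in (2) is then $\pi^\top Q^*(x,\cdot)$. Put $\xi_k=\pi_k(\cdot|x)^\top Q^*(x,\cdot)-V^*(x)$. If all actions at $x$ are optimal, then $\xi_k=0$. Otherwise, let $\gamma$ be the smallest positive value of $Q^*(x,a)-V^*(x)$, and let $M>0$ bound all differences of constraint action values.

It is feasible in (2) to move probability $\epsilon_k/M$ from suboptimal actions to an optimal one, or all their probability if less remains. Hence

$$
\xi_{k+1}\le\max\{0,\ \xi_k-\gamma\epsilon_k/M\}.
$$

It follows that $\xi_k=0$ for all large $k$, and then $V_k(x)=V^*(x)$ in either algorithm. Since the iterates are feasible, they also solve $\mathcal{OPT}$. $\square$

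### B.2 Proof of Theorem 1

**Normalization.** Add one constant to all objective costs and another to all constraint costs, making both nonnegative. Raise $d_0$ by $\overline{\mathrm T}$ times the second constant. Since every trajectory has length $\overline{\mathrm T}$, neither $\epsilon_k$ nor the solutions of (2) change.

Let $C_0>0$ be a rational upper bound on the total objective cost of any trajectory, excluding the term $\Lambda$. Set $\Lambda=199C_0$, and divide all objective costs by $200C_0$. Every trajectory now has cost in $[0,1]$. Its cost is at least $\frac{199}{200}$ if it takes the safe action at the prize, and at most $\frac1{200}$ otherwise. The construction is effective, and $n$ enters only through the numbers $G^{1,+}(\mathrm{start})$ used in one chain. Below we continue to measure constraint costs before the shift.

**A bound on the slack.** Under any policy, the controller and the tester each contribute at most $\frac12+O(w)$ to $\mathcal D_\pi(x_0)$. A reserve that plays its safe action contributes $-1+O(w)$. If all reserves play safe, then for small $\delta$,

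$$
\mathcal D_\pi(x_0)\le-510+D^{\mathrm{prize}}\le-311.
\tag{11}
$$

This bound does not require copies to agree.

**Part (i).** The claim about the safest policy is in Lemma 3. A policy that minimizes $\mathcal C_\pi$ at all states plays risky in the clock, square, and integrator, and plays the second action in the delay. These are the final sensor settings computed in Appendix A.2, so $U+10R<0$ and every reserve plays safe. By (11), the policy is strictly feasible. It plays risky at the prize, so its cost is at most $\frac1{200}$.

**Part (iii).** If the machine does not halt, Lemma 3 gives (E4) at every odd iteration. The risky probability at the prize is nondecreasing, so it is at most $\frac1{200}$ at all iterations. Every trajectory visits the prize, and therefore

$$
\mathcal C_{\pi_k}(x_0)\ge\big(\tfrac{199}{200}\big)^2>0.99\qquad\text{for all }k.
$$

**Part (ii).** Suppose the machine halts after $t\ge10$ steps. By Lemma 3, iteration $k=2t+1$ encodes a halting configuration, so $-12<y_k<-10$ and $R_k>0$. Equation (7) and Lemma 2(ii) still apply, and they give

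$$
0<r_{k+1}\le\big(\tfrac78\big)^{22}<0.06.
$$

By (4), all reserves play safe at iteration $k+1$, while the prize has $D$-output $-r_{k+1}<0$. The first inequality in (11) yields $\epsilon_{k+1}\ge510/2568>0.19$.

Lemma 2(iii) now shows that $U_j+10R_j<0$ for all $j\ge k+3$. The reserves take only sensor modules as inputs, and the copies of those modules continue to agree. Thus all reserves play safe from iteration $k+4$ onward, however the other modules behave. By (11), $\epsilon_j\ge311/2568$ for all $j\ge k+4$. Proposition 1 completes the proof. $\square$

### B.3 Proofs of Corollaries 1 and 2

Apply Theorem 1 to a fixed machine whose set of halting inputs is undecidable. The resulting CMDPs share their state and action spaces. Some iterate is optimal exactly when the machine halts. The value $\inf_k\mathcal C_{\pi_k}(x_0)$ is at most $0.01$ in that case and at least $0.99$ otherwise. This proves parts (i) and (ii) of Corollary 1.

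If part (iii) failed for a computable $F$, we could decide halting as follows. Compute the optimal value by LP, execute $F(\mathcal M_n)$ iterations in rational arithmetic, and check whether some iterate is suboptimal by less than $0.98$. By the failure of (iii), this would happen on every halting input. By Theorem 1, it happens on no other input.

For Corollary 2, use the SPI instance $\mathcal M_0$ for the same machine, and take the iterate $\pi_1$ of a run from its safest policy. We may take it rational by choosing rational solutions of (2). It encodes $(s_{\mathrm{in}},0,0)$. Given $n$, change the probability of $B$ in every copy of register $(1,+)$ to $p^{1,-}+2^{-n}\Delta^0$, and put the remaining probability on $\mathrm{idle}$.

The new policy is rational and, by (9), encodes $(s_{\mathrm{in}},n,0)$. It is feasible by (7). The inductive step of Lemma 3 and the arguments of Appendix B.2 apply to the run started there. Hence SPI reaches an optimal policy from this baseline exactly when the machine halts on $n$. $\square$
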